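# The Random Neural Tangent Kernel Beyond Proportional Depth: Rank-One Collapse and a Lévy Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the law of the Neural Tangent Kernel (NTK) of the weights of a random ReLU network $f$ whose depth $d$ is much larger than its width $n$. The width may be fixed or may grow at any rate $o(d)$. Conditionally on a nonzero output, the kernel on any finite set of inputs is asymptotically $c_n^2d^2L\,f(x)f(x')$. Here $L$ is a single Lévy ($\frac12$-stable) variable, independent of the log-normal fluctuation of the Conjugate Kernel (CK), and $c_n^2\sim1/(\pi n)$. The contributions of the layers converge to a stable subordinator. For residual networks of fixed width, we find the limit law of the total diagonal NTK as the number of branches grows. It is a functional of an explicit scalar diffusion, and it too obeys a Lévy law when the total branch variance is large.

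## 1. Introduction

Two kernels describe a neural network at the start of training. The CK is the Gram kernel of the last hidden layer. The NTK is the Gram kernel of the parameter gradients (Jacot et al., 2018). At fixed depth, both become deterministic as the width grows. When the depth is comparable to the width or larger, they remain random.

Hu & Huang (2021) found their laws for one input and one layer at a time. For feedforward networks with $d/n$ converging to a constant, the diagonal CK and the diagonal NTK of each weight matrix become log-normal. For residual networks of fixed width, the NTK of each weight matrix becomes a log-normal variable times the CK of a branch. For the total NTK, they obtained upper bounds on moments.

Training is governed by the sum over all layers, on several inputs at once. We determine this object in the regime $d/n\to\infty$, where we prove

$$K(x,x')\approx c_n^2d^2\,L\,f(x)f(x'),\qquad L\overset{d}{=}\mathcal N(0,1)^{-2}.$$

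Our contributions are as follows.

- We show that the total NTK exceeds the NTK of one layer by a factor of order $d^2/n$, although the $d$ layers are identically distributed. We identify the limit of this factor, jointly with the CK and with the profile over depth (Theorem 3).
- We show that the kernel collapses to rank one, with relative error $O_P(n/d)$. This follows from a bound valid at every depth and every width $n\ge2$ (Theorem 2).
- In the residual regime of Hu & Huang, we find the limit law of the total diagonal NTK (Theorem 4) and its Lévy asymptotics (Theorem 5).

## 2. Related Works

**Proportional Depth and Width** Hanin & Nica (2019) proved log-normal limits for norms in ReLU networks. We use their replacement of activation patterns by independent masks. Hanin & Nica (2020) estimated the second moment of the diagonal NTK. Seleznova & Kutyniok (2022) computed its limiting dispersion, and placed the ratio of the mean off-diagonal entry to the mean diagonal entry in $[1/4,1]$. Li et al. (2021; 2022) obtained limit laws for the forward pass. Jakub & Nica (2023) and Li & Nica (2023) studied the angle between two inputs. Our Lemma 3 is a uniform inequality for the contraction they describe.

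**Very Deep Networks** If the width tends to infinity before the depth, the normalized off-diagonal NTK tends to $1/4$ (Huang et al., 2020), so the kernel keeps full rank. At fixed width, Kogler et al. (2026) proved a central limit theorem for log-norms in leaky ReLU networks, and Haas et al. (2026) studied spectral separation of Jacobians. Diffusion limits of residual networks appear in Peluchetti & Favaro (2021) and Hayou (2022). Littwin et al. (2020) bounded the variance of their NTK.

**Random Affine Recursions** Heavy tails of these recursions go back to Kesten (1973). For a fixed recursion, stable limits of partial sums were proved by Guivarc'h & Le Page (2008) and Bartkiewicz et al. (2011), and our constant $c_n$ has the form found there. Our recursion degenerates as $n\to\infty$, so we give a direct proof that is uniform in $n$. We also borrow the beta–gamma calculation of stationary laws (Chamayou & Letac, 1991) and the triangularization of isotropic matrix products (Newman, 1986).

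## 3. Preliminary

**Feedforward Networks** For an input $x_0=x\ne0$, let

$$y_l=\sigma_lW_lx_{l-1}+b_l,\qquad x_l=\mathrm{ReLU}(y_l),\qquad f(x)=y_d\in\mathbb R .$$

The weights are independent standard Gaussians, $b_l=0$, and the $\sigma_l>0$ are arbitrary. The hidden widths are $n_1,\dots,n_{d-1}$. Except in Theorem 1 and Lemma 1, they all equal $n\ge2$. The masks are $D_l=\mathrm{diag}(1_{y_l>0})$.

**Kernels** The diagonal CK is $\Sigma(x,x)=|x_{d-1}|^2$. For a parameter block $\theta$, put $K_\theta(x,x')=\langle\nabla_\theta f(x),\nabla_\theta f(x')\rangle$. The NTK of the weights is $K=\sum_lK_{W_l}$. Biases are discussed in Remark 2.

**Survival** An input survives if $x_{d-1}\neq0$. Each layer preserves survival with probability $1-2^{-n_l}$, whatever the past. If an input does not survive, its output and weight gradient vanish almost surely. We write $\mathbf P_x,\mathbf E_x$ for conditioning on the survival of $x$. The conditioning is asymptotically irrelevant when $d2^{-n}\to0$.

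**Lévy Distribution** The Lévy law is the law of $Z^{-2}$ for $Z\sim\mathcal N(0,1)$. Its Laplace transform is $e^{-\sqrt{2\lambda}}$. Let $(L_t)$ be the subordinator with $\mathbf Ee^{-\lambda L_t}=e^{-t\sqrt{2\lambda}}$.

**Auxiliary Variables** Let $(k_l,\alpha_l,\beta_l)$ be independent triples. Here $k_l$ is $\mathrm{Bin}(n_l,\frac12)$ conditioned to be positive. Given $k_l$, the variables $\alpha_l\sim\chi^2_{k_l-1}$ and $\beta_l\sim\chi^2_{k_l}$ are independent, with $\chi_0^2=0$. At constant width we take an infinite sequence and set

$$A_l=\frac{\alpha_l}{\beta_l},\quad \Pi_j=A_1\cdots A_j,\quad T_j=\sum_{i=1}^j\Pi_i,\quad T=T_\infty,\quad h(t)=\sqrt{1+t}-\sqrt t,$$

$$c_n=\mathbf Eh(T),\qquad \mu_n=\mathbf E\log\beta_1,\qquad v_n=\mathrm{Var}(\log\beta_1).$$

The letters $c,C$ denote positive absolute constants that may change from line to line.

**Residual Networks** Let $x_{i+1}=x_i+\sqrt{\tau/m}\,F_i(x_i)$ for $0\le i<m$, and let $f=\sigma_{out}w^\top x_m$ with $w\sim\mathcal N(0,I_n)$ and $n\ge2$. The branches $F_i:\mathbb R^n\to\mathbb R^n$ are independent copies of a Gaussian ReLU network with $q$ weight matrices, zero biases and arbitrary fixed hidden widths. They are scaled so that $\mathbf E|F_i(u)|^2=|u|^2$. Thus $\tau$ is the parameter $\widehat c$ of Hu & Huang.

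## 4. Feedforward Networks

Our starting point is an exact description of the dependence between layers.

**Theorem 1 (Joint law of all layers).** *Let the widths be arbitrary. Take $Z\sim\mathcal N(0,1)$ independent of the triples, and define*

$$R_1=Z^{-2},\qquad R_{l+1}=\frac{1+\alpha_lR_l}{\beta_l}.\tag{1}$$

*Every $R_l$ has the Lévy law. Under $\mathbf P_x$, the following hold jointly in distribution:*

$$f(x)=|x|\sigma_1Z\prod_{j=1}^{d-1}\sigma_{j+1}\sqrt{\beta_j},\qquad K_{W_l}(x,x)=f(x)^2R_l,\qquad K_{b_l}(x,x)=\prod_{j=l}^{d-1}\sigma_{j+1}^2\beta_j .$$

*In particular, $\sigma_d^2\Sigma(x,x)=K_{W_d}(x,x)=f(x)^2R_d$.*

To compare inputs, let $G(x)=\nabla_W\log|f(x)|$, the gradient being taken in all the weights.

**Theorem 2 (Alignment of gradients).** *For all $n,d\ge2$ and all nonzero inputs $x,x'$ of any dimension,*

$$\mathbf E_x\left[\left(\frac{|G(x)-G(x')|}{\sqrt n}\right)^{1/4};\ f(x')\ne0\right]\le C .$$

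The difference of two gradients thus stays bounded as the depth grows. The main theorem shows that each gradient has length of order $d/\sqrt n$.

**Theorem 3 (Limiting distribution of the NTK).** *Let $n=n(d)\ge2$ satisfy $d/n\to\infty$. The scales and inputs may depend on $d$. The following hold under $\mathbf P_x$.*

*(i) In the sense of finite-dimensional distributions,*

$$\left(\frac{\log\Sigma(x,x)-\log\big(|x|^2\prod_{l<d}\sigma_l^2\big)-(d-1)\mu_n}{\sqrt{dv_n}},\ \ \frac{f(x)^2}{\sigma_d^2\Sigma(x,x)},\ \ \Big(\frac{\sum_{l\le td}K_{W_l}(x,x)}{c_n^2d^2f(x)^2}\Big)_{t\in[0,1]}\right)$$

*converges to $(Z_1,Z_2^2,(L_t))$. Here $Z_1,Z_2$ are standard Gaussians and the three components are independent.*

*(ii) For any nonzero inputs $x',x''$,*

$$K(x',x'')=f(x')f(x'')\,\frac{K(x,x)}{f(x)^2}\,\big(1+O_P(n/d)\big).$$

*The constants satisfy $c_n^2\asymp v_n\asymp1/n$. As $n\to\infty$, $\pi nc_n^2\to1$ and $nv_n\to5$.*

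**Corollary 1 (Size, profile and spectrum).** *In the same limit:*

*(a) $K(x,x)/(c_n^2d^2\sigma_d^2\Sigma(x,x))$ converges in law to the square of a standard Cauchy variable.*

*(b) The share of $K(x,x)$ carried by the first half of the layers converges in law to $\mathrm{Beta}(\frac12,\frac12)$.*

*(c) On a fixed number of inputs including $x$, the two largest eigenvalues of the NTK matrix satisfy $\lambda_2/\lambda_1=O_P(n^2/d^2)$.*

**Remark 1.** Expectations do not show these effects. All the $K_{W_l}(x,x)$ have the same law, so $\mathbf EK=d\,\mathbf EK_{W_d}$, and each half of the network carries half of the mean. In a typical network, $K/K_{W_d}$ has order $d^2/n$, and the split between the halves stays random.

**Remark 2.** Fix $n$, the inputs and $\sigma_l=\sigma$. By Theorem 1,

$$\frac{\sum_lK_{b_l}(x,x)}{f(x)^2}=\frac{R_1}{\sigma^2|x|^2}\sum_{l=1}^d\prod_{j<l}(\sigma^2\beta_j)^{-1}.$$

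If $\log\sigma^2+\mu_n>0$, this is $O_P(1)$ by the law of large numbers. Trainable biases then leave Theorem 3 unchanged on surviving inputs. If $\log\sigma^2+\mu_n<0$, then $K\to0$ in probability while $K_{b_d}=1$, so the biases dominate.

## 5. Residual Networks

Let $B,B'$ be standard Brownian motions, let $\chi\sim\chi^2_n$, and let $U_0$ be a ratio $\chi^2_{n-1}/\chi^2_1$ of independent variables. All four are independent. Let $U\ge0$ solve

$$dU=\frac2n(U+n-1)\,dt+\frac2{\sqrt n}\Big(\sqrt{U(U+2)}\,dB'-U\,dB\Big).\tag{2}$$

The solution is unique by the Yamada–Watanabe criterion.

**Theorem 4 (Limiting distribution of the total NTK).** *Fix $n$, $\tau$ and the branch architecture. As $m\to\infty$, the pair $(f(x)^2,K(x,x))$ converges in law to $(f_\tau^2,K_\tau)$, where*

$$f_\tau^2=\frac{\sigma_{out}^2|x|^2\chi}{1+U_0}\,e^{(1-2/n)\tau+2B_\tau/\sqrt n},\qquad K_\tau=f_\tau^2\left(\frac qn\int_0^\tau(1+U_t)\,dt+\frac{1+U_\tau}{\chi}\right).$$

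**Remark 3.** The limit for a single weight matrix depends on the hidden widths of its branch (Hu & Huang, 2021, Theorem 8). In the total NTK these widths average out, and only $q$ remains.

**Theorem 5 (Lévy law for residual networks).** *Let $\gamma_n=\dfrac{2\,\Gamma(n/2)}{n\sqrt\pi\,\Gamma((n-1)/2)}$. As $\tau\to\infty$,*

$$\left(\frac{\log f_\tau^2-(1-2/n)\tau}{\sqrt{4\tau/n}},\ \frac{K_\tau}{\tau^2f_\tau^2}\right)\Rightarrow\Big(Z,\ \frac{q\gamma_n^2}2L_1\Big),$$

*where $Z\sim\mathcal N(0,1)$ is independent of $L_1$.*

For large $n$ we have $q\gamma_n^2/2\sim q/(\pi n)$, which parallels the feedforward constant.

## 6. Proofs

For one input, we rotate each layer so that the backpropagated vector lies along the first axis. The forward pass then becomes an affine recursion with independent coefficients. For two inputs, we compare the Jacobians over blocks of $n$ layers.

### 6.1. Joint Law of the Layers

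The following lemma is a form of the mask argument of Hanin & Nica (2019).

**Lemma 1.** *Consider a Gaussian ReLU network with nonzero input and any output dimension. Let $\Phi(W,D)$ be invariant under all maps $W_l\mapsto E_lW_lE_{l-1}$, where the $E_l$ are diagonal sign matrices and $E_0=E_d=I$. Given survival, $\Phi$ has the law it would have if the masks were independent, uniform over nonzero masks, and independent of the weights.*

*Proof.* Fix nonzero masks $D$, and let $y_l^D$ be the preactivations of the linear network with these masks. Almost surely no coordinate of any $y_l^D$ vanishes. The sign maps preserve the law of $W$ and send $y_l^D$ to $E_ly_l^D$. Exactly one of them therefore makes the true masks equal to $D$. For bounded $\psi$, this gives

$$\mathbf E[\psi(\Phi);\ \text{masks}=D]=2^{-\sum_{l=1}^{d-1}n_l}\,\mathbf E\psi(\Phi(W,D)).$$

Sum over $D$. ∎

The input–output Jacobian is such an invariant. So are the norms of vectors propagated forward from the input or backward from the output with the masks frozen.

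*Proof of Theorem 1.* By homogeneity, take $|x|=\sigma_l=1$. By Lemma 1, we may condition on the $k_l$ and consider a linear Gaussian network with these widths. Put $p_l=(W_d\cdots W_{l+1})^\top$ and $p_d=1$. Then

$$K_{b_l}=|p_l|^2,\qquad K_{W_l}=|p_l|^2|x_{l-1}|^2,\qquad f=\langle p_l,y_l\rangle .$$

For $1\le l<d$, choose an orthogonal matrix $O_l$ as a function of $p_l$, with $O_le_1=p_l/|p_l|$. Set $O_0=I$, $O_d=1$ and $\widetilde W_l=O_l^\top W_lO_{l-1}$.

Given $W_{l+1},\dots,W_d$, the matrix $O_l^\top W_l$ is standard Gaussian, and $O_{l-1}$ depends only on its first row. Hence the $\widetilde W_l$ are independent. For $l\ge2$, the first row of $\widetilde W_l$ is $(\sqrt{\beta_{l-1}},0,\dots,0)$, and its other rows are independent standard Gaussians. The matrix $\widetilde W_1$ is standard Gaussian.

Let $\xi_l$ be the first coordinate of $O_l^\top y_l$. Then $\xi_1=Z$ and $\xi_{l+1}=\sqrt{\beta_l}\,\xi_l$. Revealing the remaining rows in forward order gives $|x_l|^2=\xi_l^2+\alpha_l|x_{l-1}|^2$, with a new independent $\alpha_l\sim\chi^2_{k_l-1}$ at each step. Also $|p_l|^2=\beta_l\cdots\beta_{d-1}$ and $f=\xi_l|p_l|$. Thus $K_{W_l}/f^2=|x_{l-1}|^2/\xi_l^2$, and this ratio satisfies (1).

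Finally, given $k\ge2$, the variable $\beta Z^2/(Z^2+\alpha)$ is a product of independent $\chi^2_k$ and $\mathrm{Beta}(\frac12,\frac{k-1}2)$ variables, so it is $\chi^2_1$. The same is clear for $k=1$. Hence (1) preserves the Lévy law. ∎

### 6.2. Uniform Estimates

For fixed $p>-k/2$,

$$\mathbf E(\chi_k^2)^p=2^p\frac{\Gamma(k/2+p)}{\Gamma(k/2)}=k^p\Big(1+\frac{p(p-1)}k+O(k^{-2})\Big).$$

It follows that $\mathbf E[A^{1/2}\mid k]=1_{k\ge2}$ and $\mathbf E[A^p\mid k]=1+p(2p-1)/k+O(k^{-2})$. Strict Jensen gives $\mathbf E[A^{1/4}\mid k]<1$ for each $k$. With binomial concentration, we obtain for all $n\ge2$

$$\mathbf EA^{1/2}\le1,\qquad \mathbf EA^{1/4}\le1-\frac cn,\qquad(\mathbf EA^{1/3})^n\ge c,\qquad\big(\mathbf E(2\beta/n)^{-1/4}\big)^n\le C.\tag{3}$$

The variable $2\beta/n$ is an average of $n$ copies of $2Z_+^2$, conditioned to be positive. These copies have mean $1$ and variance $5$. By the delta method and exponential concentration, $\sqrt n\log(2\beta/n)$ tends to $\mathcal N(0,5)$ and has bounded fourth moments. This proves the claims about $v_n$. It also gives Lyapunov's condition for $\sum_{l<d}\log\beta_l$, uniformly in $n$.

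**Lemma 2.** *For $n\ge2$ and $M\ge0$:*

*(a) $\mathbf E\max_{l\le n}R_l^{1/4}\le C$.*

*(b) $\mathbf E(T-T_M)^{1/4}\le Cn^{1/4}e^{-cM/n}$.*

*(c) $\mathbf Eh(T_n)^2\le\mathbf E(1+T_n)^{-1}\le C/n$.*

*(d) $c_n\asymp n^{-1/2}$, and $\pi nc_n^2\to1$ as $n\to\infty$.*

*Proof.* (a) Since $R_{l+1}\ge A_lR_l$, the sequence $(\mathbf EA^{1/3})^{-l}R_l^{1/3}$ is a submartingale. Doob's inequality and (3) give $\mathbf P(\max_{l\le n}R_l^{1/3}>t)\le C/t$. Integrate this bound.

(b) The sequence $\Pi_j^{1/2}$ is a nonnegative supermartingale starting at $1$. Hence $\mathbf E\sup_j\Pi_j^{1/4}\le2$ and $\mathbf ET_n^{1/4}\le2n^{1/4}$. Split $T-T_M$ into blocks of length $n$. Block $b\ge0$ is $\Pi_{M+bn}$ times an independent copy of $T_n$. Apply subadditivity of $t^{1/4}$ and (3).

(c) We may assume $n\ge16$. Outside an event of probability $Cne^{-cn}$, we have $k_j\ge n/4$ for all $j\le n$. For such $k_j$, $\mathbf E[A_j^{-1}\mid k_j]=k_j/(k_j-3)\le1+C/n$. Now use $T_n^{-1}\le n^{-2}\sum_{j\le n}\Pi_j^{-1}$.

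(d) The upper bound follows from (c). The lower bound follows from (b) with $M=0$ and $h(t)\ge1/(2\sqrt{1+t})$.

Iterating (1) and reversing the order of the coefficients shows that $R_*=\sum_{j\ge1}\Pi_{j-1}/\beta_j$ has the Lévy law. Compare it with $T=\sum_{j\ge1}\alpha_j\Pi_{j-1}/\beta_j$. For fixed $b$, $\max_{j\le bn}|2\alpha_j/n-1|\to0$ in probability. The tails of $R_*$ and $T/n$ beyond index $bn$ have $\frac14$-moments at most $Ce^{-cb}$. Hence $2T/n\Rightarrow Z^{-2}$, a discrete counterpart of the identity of Dufresne (1990).

Therefore $\sqrt n\,h(T)\Rightarrow|Z|/\sqrt2$. By (c), the means converge to $1/\sqrt\pi$. ∎

To *restart* the chain at $i$ means to replace $R_i$ by a fresh Lévy variable $\widetilde R_i$, keeping the later coefficients. Then $R_l-\widetilde R_l=A_i\cdots A_{l-1}(R_i-\widetilde R_i)$, so

$$\mathbf E|R_l-\widetilde R_l|^{1/4}\le Ce^{-c(l-i)/n},\qquad\mathbf E\Big(\sum_{l\ge i}|R_l-\widetilde R_l|\Big)^{1/4}\le Cn^{1/4}.\tag{4}$$

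### 6.3. Diagonal Elements

*Proof of Theorem 3(i).* Fix $\lambda>0$ and set

$$\omega=\frac{\lambda}{c_n^2d^2},\qquad M=n\lceil(d/n)^{1/4}\rceil,\qquad\varphi_j=\mathbf Ee^{-\omega(R_1+\dots+R_j)}.$$

Thus $\omega\asymp n/d^2$, $M/n\to\infty$ and $M/d\to0$.

**An exact identity.** Write $S'=R_2+\dots+R_j=R_1T_{j-1}+V$, where $V$ depends only on the coefficients. By stationarity, $\varphi_{j-1}=\mathbf Ee^{-\omega S'}$. Integrating out $R_1$ with $\mathbf Ee^{-sR_1}=e^{-\sqrt{2s}}$ gives

$$\varphi_{j-1}-\varphi_j=\mathbf E\Big[e^{-\omega S'}\big(1-e^{-\sqrt{2\omega}\,h(T_{j-1})}\big)\Big].\tag{5}$$

**The stable limit.** We make three replacements in (5). Each has error $o(1/d)$, uniformly over $M<j\le d$.

First, replace the bracket by $\sqrt{2\omega}\,h(T_{j-1})$. By Lemma 2(c), the error is $O(\omega/n)=O(d^{-2})$.

Second, replace $h(T_{j-1})$ by $h(T_M)$. Since $\log h(t)=-\operatorname{arsinh}\sqrt t$,

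$$0\le h(T_M)-h(T_{j-1})\le h(T_M)-h(T)\le h(T_M)\min\left\{1,\sqrt{\frac{T-T_M}{1+T_M}}\right\}.$$

The minimum tends to zero in probability by Lemma 2(b,c). By Cauchy–Schwarz, the right side has mean $o(n^{-1/2})$, as required. This also shows $\mathbf Eh(T_M)=c_n(1+o(1))$.

Third, restart at $M+1$ and replace $S'$ by $\widetilde S=\widetilde R_{M+1}+\dots+\widetilde R_{M+j-1}$. The difference consists of the error in (4) and two sums of at most $M$ consecutive terms. Lemma 2(a) gives

$$\mathbf E\big(\omega|S'-\widetilde S|\big)^{1/4}\le C(\omega n)^{1/4}M/n\to0 .$$

By Cauchy–Schwarz and Lemma 2(c), the error is $o(\sqrt{\omega/n})=o(1/d)$.

Now $\widetilde S$ is independent of $T_M$ and has the law of $S'$. Therefore

$$\varphi_j=\big(1-\sqrt{2\lambda}/d\big)\varphi_{j-1}+o(1/d).$$

Lemma 2(a) also gives $\varphi_M\to1$. Hence $\varphi_{\lfloor td\rfloor}\to e^{-t\sqrt{2\lambda}}$.

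**Joint convergence.** For an interval $I=(sd,td]$, consider

$$\left(\frac{\sum_{l\in I}(\log\beta_l-\mu_n)}{\sqrt{dv_n}},\ \frac{\sum_{l\in I}R_l}{c_n^2d^2}\right).$$

Its marginals converge to $\mathcal N(0,t-s)$ and $L_{t-s}$. By (4), restarting at the beginning of $I$ changes the pair by $o_P(1)$. Pairs from disjoint intervals are thus asymptotically independent.

Split $I$ into any fixed number of equal pieces, dropping a bounded number of terms, and restart each piece. This shows that every subsequential limit of the pair is infinitely divisible. Its first marginal is Gaussian, so its Lévy measure lies on the second axis. Its second marginal has no Gaussian part, so its Gaussian part lies on the first axis. By the Lévy–Khintchine formula, the two coordinates are independent.

The last $M$ indices contribute $o_P(1)$ to both normalized sums. Restarting at $d-M+1$ and using (4), we see that $R_d^{-1}\sim\chi^2_1$ is asymptotically independent of all these pairs.

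Finally, Theorem 1 gives

$$\log\Sigma(x,x)=\log\Big(|x|^2\prod_{l<d}\sigma_l^2\Big)+\sum_{l<d}\log\beta_l+\log(R_d/R_1).$$

The last term is tight, while $dv_n\to\infty$. ∎

### 6.4. Non-Diagonal Elements

By homogeneity, take $\sigma_l^2=2/n$. Primes refer to the input $x'$, and $\mathcal F_l=\sigma(W_1,\dots,W_l)$. Under $\mathbf P_x$, each hidden layer is conditioned only on its own survival. Over at most $n$ layers, this multiplies conditional densities by at most $(1-2^{-n})^{-n}\le2$.

For $1\le l<d$, let $s_l$ be the sine of the angle between $x_l$ and $x_l'$, with $s_l=0$ if $x_l'=0$. The angle is at most $\pi/2$, and the state $s_l=0$ is absorbing.

**Lemma 3.** *There is an absolute $c_0>0$ such that, with $\eta_l=e^{-c_0l/n}$,*

$$\mathbf P_x\Big(\max_{l\le j<d}s_j>\eta_l/n\Big)\le C\eta_l^{3/4}\qquad(n\le l<d).$$

*Proof.* Consider one layer with input angle $\theta\in(0,\pi/2]$. Up to positive factors, its outputs are $y=g_+$ and $y'=(g\cos\theta+g'\sin\theta)_+$, with $g,g'$ independent standard Gaussian vectors. Put $z=(y'-y\cos\theta)/\sin\theta$. At $\theta=0$, use the limit $z_i=g_i'1_{g_i>0}$. In all cases $|z_i|\le|g_i'|$. Define

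$$V=\frac2n\big(|y|^2,|y'|^2,|z|^2,\langle y,z\rangle\big),\qquad\Psi(V)=\Big(\frac{V_1V_3-V_4^2}{V_1V_2}\Big)^{1/8}.$$

Since $y\wedge y'=\sin\theta\;y\wedge z$, the output sine is $\Psi(V)^4\sin\theta$ when $y,y'\ne0$.

The vector $V$ is an average of $n$ i.i.d. vectors bounded by $C(g_i^2+g_i'^2)$. Their mean $\overline V(\theta)$ and covariance are continuous on $[0,\pi/2]$. The arc-cosine formula (Cho & Saul, 2009) gives

$$\Psi(\overline V(\theta))^8=\frac{1-\rho^2}{\sin^2\theta},\qquad\rho=\cos\theta+\frac{\sin\theta-\theta\cos\theta}\pi,$$

with value $1$ at $\theta=0$. Since $\rho-\cos\theta\ge c\theta^3$ and $\rho\ge1/\pi$, we have $0<\Psi(\overline V(\theta))\le1-c\theta$.

Thus $\Psi$ is smooth on a fixed neighbourhood of the compact curve $\overline V$. The vector $V$ leaves a small fixed ball around $\overline V(\theta)$ with probability at most $Ce^{-cn}$. That event contributes an exponentially small amount to $\mathbf E\Psi$. Indeed, $\Psi^2\le(|g'|/|y'|)^{1/2}$, and Hölder's inequality gives

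$$\mathbf E[\Psi^2;\ y,y'\neq0]\le(\mathbf E|g'|^2)^{1/4}\,\mathbf E[|y'|^{-2/3};\ y'\ne0]^{3/4}\le Cn^{1/4}.$$

Taylor's formula now yields, uniformly in $\theta$,

$$\mathbf E[\Psi(V);\ y,y'\ne0]=\Psi(\overline V(\theta))+a(\theta)/n+O(n^{-3/2}),$$

with $a$ continuous. At $\theta=0$, the variable $\Psi(V)$ given $y\ne0$ has the law of $A^{1/8}$. So $a(0)<0$ by (3). Use the negativity of $a$ near zero, and the term $-c\theta$ elsewhere. For all $n$ above an absolute $n_*$, we get

$$\mathbf E_x[s_{l+1}^{1/4}\mid\mathcal F_l]\le s_l^{1/4}\,(1-c/n-cs_l).$$

By Jensen's inequality, $u_l=\mathbf E_xs_l^{1/4}$ satisfies $u_{l+1}\le u_l(1-c/n-cu_l^4)$. Hence $u_{l+1}^{-4}\ge u_l^{-4}+c$, so $u_n\le Cn^{-1/4}$. It follows that $u_l\le Cn^{-1/4}e^{-cl/n}$ for $l\ge n$. The maximal inequality for the supermartingale $s_l^{1/4}$ proves the claim.

Now let $n\le n_*$. Given $s_l>0$, with probability at least $4^{-n}$ only the first neuron of the next layer is active for both inputs, and then $s_{l+1}=0$. Thus $\mathbf P_x(s_l>0)\le(1-4^{-n})^{l-1}$. This suffices after decreasing $c_0$. ∎

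Let $J_{i,j}=(\sigma_jD_jW_j)\cdots(\sigma_{i+1}D_{i+1}W_{i+1})$ and $p_i=\sigma_dJ_{i,d-1}^\top W_d^\top$. Apply Lemma 1 to the layers after $i$. Given $\mathcal F_i$, under $\mathbf P_x$:

- $p_i$ is nonzero and has a rotation-invariant law;
- for fixed $v\ne0$, $|J_{i,j}v|^2/|v|^2$ is a product of $j-i$ independent copies of $2\beta/n$.

For a nonzero rotation-invariant $p$ and fixed vectors $e$ and $a\ne0$,

$$\mathbf P\big(|\langle p,e\rangle|\ge t|\langle p,a\rangle|\big)\le\frac{|e|}{t|a|}.\tag{6}$$

To see this, project $p$ onto a plane containing $a$ and $e$. Then use $\mathbf P(|\cos\phi|\le s)\le s$ for a uniform angle $\phi$.

Write $X\approx_lY$ if $|X-Y|\le Ce^{-cl/n}|Y|$ holds on $\{f(x')\ne0\}$, outside an event of $\mathbf P_x$-probability $Ce^{-cl/n}$. After adjusting constants, this relation is transitive and is preserved by tensor products and scalar reciprocals.

**Lemma 4.** *Let $n\le i<d$. Let $v$ depend only on $\mathcal F_i$ and on randomness independent of the network. Then $\langle p_i',v\rangle\approx_i\langle p_i,v\rangle$.*

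*Proof.* Choose $i=i_0<\dots<i_r=d-1$ with gaps $n$, except for a possibly shorter last gap. Put $v^{(b)}=J'_{i,i_b}v$ and $H_b=\langle p_{i_b},v^{(b)}\rangle$. Then $H_0=\langle p_i,v\rangle$ and $H_r=\langle p_i',v\rangle$.

Fix a block, and write $j=i_{b+1}$ and $\eta=\eta_{i_b}$. Set $a_l=J_{i_b,l}v^{(b)}$ and $a_l'=J'_{i_b,l}v^{(b)}$. Then $H_b=\langle p_j,a_j\rangle$ and $H_{b+1}=\langle p_j,a_j'\rangle$. Both vanish if $v^{(b)}=0$. Otherwise, condition on $\mathcal F_{i_b}$ and $v$, and normalize $|v^{(b)}|=1$.

First work without conditioning on survival. Let $w$ be a row of $W_{l+1}$, and let $\Omega,\Omega'$ be the half-spaces on which its neuron is active for the two inputs. If their angle is $\theta$, each of $\Omega\setminus\Omega'$ and $\Omega'\setminus\Omega$ has probability $\theta/(2\pi)\le s_l/4$. Polar coordinates show that $\langle w,a\rangle^2$ has conditional mean at most $2|a|^2$ on either wedge. Hence, when $x_l,x_l'\ne0$,

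$$\mathbf E\big[|a_{l+1}-a_{l+1}'|^2\mid\mathcal F_l\big]=2\mathbf E\big(\langle w,a_l\rangle1_\Omega-\langle w,a_l'\rangle1_{\Omega'}\big)^2\le|a_l-a_l'|^2+s_l\big(|a_l|^2+|a_l'|^2\big).$$

By symmetry, $\mathbf E|a_l|^2\le1$ and $\mathbf E|a_l'|^2\le1$. Let $\mathcal A$ be the event that $x_l,x_l'\ne0$ and $s_l\le\eta/n$ throughout the block. Sum the last display up to the first failure of these conditions, and then use the density bound. This gives

$$\mathbf E_x\big[|a_j-a_j'|^2;\ \mathcal A\big]\le4\eta .$$

So $|a_j-a_j'|\le\eta^{1/4}$ on $\mathcal A$, except with probability $4\eta^{1/2}$. By (3), $\mathbf E_x|a_j|^{-1/2}\le C$, so $|a_j|\ge\eta^{1/16}$ except with probability $C\eta^{1/32}$.

Apply (6) given $\mathcal F_j$, with $t=\eta^{1/8}$. Then average over the past, using Lemma 3 for $\mathcal A$. On $\{f(x')\ne0\}$, outside probability $C\eta^{1/32}$,

$$|H_{b+1}-H_b|\le\eta^{1/8}|H_b| .$$

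The $\eta_{i_b}$ decrease geometrically with ratio $e^{-c_0}$. Multiply these estimates and sum the exceptional probabilities. ∎

*Proof of Theorem 2.* Fix $n<l\le d$. Put $u=x_{l-1}/|x_{l-1}|$ and $\delta_l=D_lp_l$, with $\delta_d=1$. The $W_l$-block of $G(x)$ is

$$G_l=\frac{\sigma_l\,\delta_lu^\top}{\langle p_{l-1},u\rangle}.$$

We compare its three factors for the two inputs. Lemma 3 gives $u'\approx_lu$. Lemma 4 and (6) give

$$\langle p_{l-1}',u'\rangle\approx_l\langle p_{l-1},u'\rangle\approx_l\langle p_{l-1},u\rangle .$$

For $\delta_l$ with $l<d$, take an independent $\zeta\sim\mathcal N(0,I_n)$. On $\{x'_{l-1}\ne0,\ s_{l-1}\le\eta_{l-1}/n\}$, the second moment of $|(D_l-D_l')\zeta|$ is at most $\eta_{l-1}$. Also $|D_l\zeta|^2$ stochastically dominates $\chi_1^2$. So $D_l'\zeta\approx_lD_l\zeta$, and Lemma 4 and (6) give

$$\langle\delta_l',\zeta\rangle=\langle p_l',D_l'\zeta\rangle\approx_l\langle p_l,D_l'\zeta\rangle\approx_l\langle\delta_l,\zeta\rangle .$$

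Now condition on the network and apply (6) to $\zeta$. If $|\delta_l'-\delta_l|>\sqrt\epsilon\,|\delta_l|$, the event $|\langle\delta_l'-\delta_l,\zeta\rangle|\le\epsilon|\langle\delta_l,\zeta\rangle|$ has probability at most $\sqrt\epsilon$. Taking $\epsilon=Ce^{-cl/n}$ shows $\delta_l'\approx_l\delta_l$. Hence $G_l'\approx_lG_l$.

On $\{f(x')\ne0\}$, define $\Lambda_l=|G_l|^2+|G_l'|^2$ and $\epsilon_l=|G_l-G_l'|^2/\Lambda_l\le2$. Set both to zero elsewhere. We have shown $\mathbf E_x\epsilon_l\le Ce^{-cl/n}$, and this is trivial for $l\le n$.

Over the layers in $(bn,(b+1)n]$, let $\Lambda_b^*$ be the maximum of $\Lambda_l$, and let $\bar\epsilon_b=n^{-1}\sum\epsilon_l$. The two inputs have the same survival probability, so $\mathbf P_x(\,\cdot\,;f(x')\ne0)\le\mathbf P_{x'}(\cdot)$. Theorem 1 and Lemma 2(a) therefore give $\mathbf E_x(\Lambda_b^*)^{1/4}\le C$. By subadditivity, Cauchy–Schwarz and Jensen,

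$$\mathbf E_x\Big[\big(|G-G'|^2/n\big)^{1/8};\ f(x')\ne0\Big]\le\sum_b\big(\mathbf E_x(\Lambda_b^*)^{1/4}\big)^{1/2}(\mathbf E_x\bar\epsilon_b)^{1/8}\le\sum_bCe^{-cb}\le C.\qquad∎$$

*Proof of Theorem 3(ii) and Corollary 1.* If $x'$ or $x''$ does not survive, both sides of (ii) vanish. Otherwise $K(x',x'')=f(x')f(x'')\langle G(x'),G(x'')\rangle$. Part (i) gives $|G(x)|^{-1}=O_P(\sqrt n/d)$. By Theorem 2, $G(x')$ and $G(x'')$ differ from $G(x)$ by a relative error $O_P(n/d)$. This proves (ii).

The same estimate puts the matrix of gradients within relative operator norm $O_P(n/d)$ of a rank-one matrix. This proves (c), since the NTK eigenvalues are its squared singular values. The limits in (a) and (b) are $Z_2^2L_1$ and $L_{1/2}/L_1$, which have the stated laws. ∎

### 6.5. Residual Network

We use the following diffusion approximation (Ethier & Kurtz, 1986, Chapter 7, Corollary 4.2). Consider Markov chains with time step tending to zero and convergent initial laws. Suppose that their truncated first and second increment moments, per unit time, converge locally uniformly to the continuous coefficients of a well-posed martingale problem. Suppose also that the rate of jumps larger than any fixed size tends to zero locally uniformly. Then the chains converge in law to that diffusion.

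*Proof of Theorem 4.* Put $\varepsilon=\sqrt{\tau/m}$. Let $J_i$ be the Jacobian of $F_i$ at $x_i$. With the masks frozen, define

$$\kappa_i(u,v)=\sum_{j=1}^q\big|\nabla_{W_{i,j}}(v^\top J_iu)\big|^2.$$

Branch $i$ contributes $\varepsilon^2\kappa_i(x_i,p_{i+1})$ to $K$, where $p_i=\nabla_{x_i}f$.

Both $J_i$ and $\kappa_i$ vanish if a mask is zero, and $x_i\ne0$ almost surely. By Lemma 1, the pairs $(J_i,\kappa_i)$ are i.i.d., with the law given by independent Bernoulli masks. This law has all moments, and is invariant under orthogonal changes of input and output coordinates. So the entries of $J_i$ are centered and uncorrelated, with variance $1/n$. Since $v^\top J_iu$ is linear in each Gaussian matrix,

$$\mathbf E\kappa_i(u,v)=q\,\mathbf E(v^\top J_iu)^2=q|u|^2|v|^2/n.\tag{7}$$

By invariance, we may also take the direction of $x$ to be uniform.

**The rotated chain.** Choose an orthogonal $O_m$ as a function of $w$, with $O_me_1=w/|w|$. Going backward, define

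$$\widetilde J_i=O_{i+1}^\top J_iO_{i+1},\qquad N_i=I+\varepsilon\widetilde J_i,\qquad\varrho_i=|N_i^\top e_1|,\qquad O_i=O_{i+1}Q_i,$$

where $Q_i$ is the plane rotation taking $e_1$ to $N_i^\top e_1/\varrho_i$. These are almost surely well defined, and $O_ie_1=p_i/|p_i|$. Put $\widetilde\kappa_i=\kappa_i(O_{i+1}\cdot,O_{i+1}\cdot)$. By backward induction, the pairs $(\widetilde J_i,\widetilde\kappa_i)$ are i.i.d. with the original law, and are independent of $w$. The vector $O_0^\top x$ is uniform in direction and independent of all of them.

Write $O_i^\top x_i=\xi_i(1,z_i)$ with $z_i\in\mathbb R^{n-1}$. The first row of $N_iQ_i$ is $\varrho_ie_1^\top$. Hence $\xi_{i+1}=\varrho_i\xi_i$, and $(1,z_{i+1})=N_iQ_i(1,z_i)/\varrho_i$ defines a Markov chain. Using $f=\xi_i|p_i|$, we obtain

$$f^2=\frac{\sigma_{out}^2|x|^2|w|^2}{1+|z_0|^2}\prod_{i<m}\varrho_i^2,\qquad\frac K{f^2}=\sum_{i<m}\frac{\varepsilon^2\widetilde\kappa_i(Q_i(1,z_i),e_1)}{\varrho_i^2}+\frac{1+|z_m|^2}{|w|^2}.\tag{8}$$

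The vector $x_i$ is isotropic and independent of $O_i$. So every $z_i$ has the law of $(Z_2,\dots,Z_n)/Z_1$ for independent standard Gaussians, and the chain is stationary.

**The diffusion limit.** Write $\widetilde J=\begin{pmatrix}a&r^\top\\ s&H\end{pmatrix}$ and $N^\top e_1/\varrho=(\nu_1,\nu)$. Then

$$Q=\begin{pmatrix}\nu_1&-\nu^\top\\ \nu&I-\nu\nu^\top/(1+\nu_1)\end{pmatrix}.$$

The event $\varepsilon\|\widetilde J\|>1/2$ has probability smaller than any power of $\varepsilon$. Off this event, expansion gives

$$\log\varrho^2=2\varepsilon a+\varepsilon^2(|r|^2-a^2)+O(\varepsilon^3),$$

$$\begin{aligned}\Delta z={}&\varepsilon(s+r+Hz-az)+\varepsilon^2\Big[\big(a^2-\tfrac12|r|^2\big)z-\tfrac12rr^\top z\Big]\\&+\varepsilon^2\Big[Hr-sr^\top z-a(s+2r+Hz)\Big]+O(\varepsilon^3).\end{aligned}$$

The remainders are $O(\varepsilon^3)$ in every $L^p$, locally uniformly in $z$. The first square bracket has mean $-\frac{n-2}{2n}z$, and the second has mean zero. By (7), the summand in (8) has conditional mean $\varepsilon^2\frac qn(1+|z|^2)+O(\varepsilon^3)$ on the same event. Its second moment there is $O(\varepsilon^4)$.

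Apply the diffusion approximation jointly to $z_i$, the partial sums of $\log\varrho_i^2$, and the partial sums in (8). The limits are the solution of

$$dz=-\frac{n-2}{2n}z\,dt+\frac1{\sqrt n}\big(d\mathbf H\,z-z\,dB+\sqrt2\,d\mathbf B\big),\tag{9}$$

the process $(1-\frac2n)t+\frac2{\sqrt n}B_t$, and the integral $\frac qn\int_0^t(1+|z|^2)$. Here $\mathbf H,\mathbf B,B$ are independent standard matrix, vector and scalar Brownian motions. The problem is well posed because (9) is affine and the other coordinates are integrals.

By Itô's formula and Lévy's characterization, $U=|z|^2$ solves (2). Substitute the limits into (8). ∎

*Proof of Theorem 5.* The process (9) is stationary, as a limit of stationary chains. Its coefficients are smooth and its diffusion matrix is at least $\frac2nI$. So its invariant law is unique, and the process is ergodic.

Put $Y=1+U$. Then $Y^{-1/2}$ has the law of the absolute first coordinate of a uniform unit vector in $\mathbb R^n$. This gives $\frac{n-1}n\mathbf EY^{-1/2}=\gamma_n$ and $\mathbf P(\sqrt Y>t)=O(1/t)$. Itô's formula yields

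$$\sqrt{Y_t}=\sqrt{Y_0}+\frac{n-1}n\int_0^tY_s^{-1/2}ds+M_t,\tag{10}$$

where $M$ is a local martingale with

$$\langle M\rangle_t=\frac2n\int_0^tU_s\,ds,\qquad|\langle M,B\rangle_t|\le\int_0^t\sqrt{Y_s}\,ds .$$

For $\lambda>0$ and $\xi\in\mathbb R$, set $\theta=\sqrt{2\lambda}/\tau$ and

$$\mathcal E_t=\exp\Big(-\theta(\sqrt{Y_0}+M_t)+\frac{i\xi B_t}{\sqrt\tau}-\frac{\theta^2}2\langle M\rangle_t+\frac{\xi^2t}{2\tau}+\frac{i\theta\xi}{\sqrt\tau}\langle M,B\rangle_t\Big).$$

This is a local martingale. By (10), $-(\sqrt{Y_0}+M_t)\le t$, so $|\mathcal E_t|\le e^{\sqrt{2\lambda}+\xi^2/2}$ on $[0,\tau]$. Hence $\mathbf E\mathcal E_\tau=\mathbf Ee^{-\theta\sqrt{Y_0}}\to1$. By (10), stationarity and ergodicity, $-\theta(\sqrt{Y_0}+M_\tau)\to\gamma_n\sqrt{2\lambda}$ in probability.

Taking $\xi=0$ gives $\langle M\rangle_\tau/\tau^2\Rightarrow\gamma_n^2L_1$. In particular, $\int_0^\tau Y=O_P(\tau^2)$. It follows that

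$$\int_0^\tau\sqrt Y\le\int_0^\tau\sqrt Y\,1_{\sqrt Y\le\tau}+\frac1\tau\int_0^\tau Y=O_P(\tau\log\tau).$$

The last term in the exponent of $\mathcal E_\tau$ therefore tends to zero in probability. For every $\xi$, bounded convergence gives

$$\mathbf E\exp\big(i\xi B_\tau/\sqrt\tau-\lambda\langle M\rangle_\tau/\tau^2\big)\to e^{-\xi^2/2}\,e^{-\gamma_n\sqrt{2\lambda}} .$$

Finally, Theorem 4 gives $K_\tau/f_\tau^2=\frac q2\langle M\rangle_\tau+O_P(\tau)$ and $\log f_\tau^2=(1-\frac2n)\tau+\frac2{\sqrt n}B_\tau+O_P(1)$. ∎

## 7. Conclusion

When depth dominates width, the weight NTK of a feedforward ReLU network is asymptotically the outer product of the network function with itself, multiplied by one Lévy variable. The log-normal fluctuation survives as an overall scale. Residual networks of fixed width show the same Lévy factor on the diagonal when their total branch variance is large.

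Our feedforward limits assume equal hidden widths. Our residual results assume identical branches, concern one input, and take $m\to\infty$ before $\tau\to\infty$. Removing these restrictions, and following the kernel during training, are left open.

## References

Bartkiewicz, K., Jakubowski, A., Mikosch, T., and Wintenberger, O. Stable limits for sums of dependent infinite variance random variables. *Probability Theory and Related Fields*, 150, 2011.

Chamayou, J.-F. and Letac, G. Explicit stationary distributions for compositions of random functions and products of random matrices. *Journal of Theoretical Probability*, 4, 1991.

Cho, Y. and Saul, L. Kernel methods for deep learning. *NeurIPS*, 2009.

Dufresne, D. The distribution of a perpetuity, with applications to risk theory and pension funding. *Scandinavian Actuarial Journal*, 1990.

Ethier, S. N. and Kurtz, T. G. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

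Guivarc'h, Y. and Le Page, É. On spectral properties of a family of transfer operators and convergence to stable laws for affine random walks. *Ergodic Theory and Dynamical Systems*, 28, 2008.

Haas, N., Gatine, F., Cosse, A. M., and Bouraoui, Z. Why deep Jacobian spectra separate: Depth-induced scaling and singular-vector alignment. arXiv:2602.12384, 2026.

Hanin, B. and Nica, M. Products of many large random matrices and gradients in deep neural networks. *Communications in Mathematical Physics*, 2019.

Hanin, B. and Nica, M. Finite depth and width corrections to the neural tangent kernel. *ICLR*, 2020.

Hayou, S. On the infinite-depth limit of finite-width neural networks. arXiv:2210.00688, 2022.

Hu, Z. and Huang, H. On the random conjugate kernel and neural tangent kernel. *ICML*, 2021.

Huang, K., Wang, Y., Tao, M., and Zhao, T. Why do deep residual networks generalize better than deep feedforward networks? A neural tangent kernel perspective. arXiv:2002.06262, 2020.

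Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

Jakub, C. and Nica, M. Depth degeneracy in neural networks: Vanishing angles in fully connected ReLU networks on initialization. arXiv:2302.09712, 2023.

Kesten, H. Random difference equations and renewal theory for products of random matrices. *Acta Mathematica*, 131, 1973.

Kogler, C., Schwarz, T., and Kittle, S. Optimal initialization in depth: Lyapunov initialization and limit theorems for deep leaky ReLU networks. arXiv:2602.10949, 2026.

Li, M. B. and Nica, M. Differential equation scaling limits of shaped and unshaped neural networks. arXiv:2310.12079, 2023.

Li, M. B., Nica, M., and Roy, D. M. The future is log-Gaussian: ResNets and their infinite-depth-and-width limit at initialization. *NeurIPS*, 2021.

Li, M. B., Nica, M., and Roy, D. M. The neural covariance SDE: Shaped infinite depth-and-width networks at initialization. *NeurIPS*, 2022.

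Littwin, E., Galanti, T., and Wolf, L. On random kernels of residual architectures. arXiv:2001.10460, 2020.

Newman, C. M. The distribution of Lyapunov exponents: Exact results for random matrices. *Communications in Mathematical Physics*, 103, 1986.

Peluchetti, S. and Favaro, S. Doubly infinite residual neural networks: A diffusion process approach. *Journal of Machine Learning Research*, 22, 2021.

Seleznova, M. and Kutyniok, G. Neural tangent kernel beyond the infinite-width limit: Effects of depth and initialization. *ICML*, 2022.
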